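# The Exact Asymptotic Precision of Two-Stage and Multistage Plans for Estimating a Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a plan with $k$ stages and $n$ observations can locate the point at which a monotone regression function crosses a given level. For every $k$ and every order of crossing, the minimax half-width of a $1-\alpha$ confidence interval is found with its sharp constant, as $\alpha\to0$ and $\log(1/\alpha)/n\to0$. For two stages, a design interval of length $w$, error variance $\sigma^2$ and a crossing of slope at least $\beta$, it is
$$(30w)^{1/9}\{\sigma^2\log(1/\alpha)/(\beta^2n)\}^{4/9}.$$
The upper bound needs only a finite error variance and no differentiability. The lower bound holds under normal errors for all plans, including randomized ones with data-dependent stage sizes. We also give a simple two-stage interval, calibrated by $\chi^2_4$. It is uniformly asymptotically valid at every fixed level and comes within $1\%$ of the optimal length as $\alpha\to0$.

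## 1. Introduction

Many experiments aim to find the input at which an increasing mean response reaches a prescribed level. Dose finding is a typical example. When responses take weeks to observe, subjects are enrolled in two or three cohorts of fixed total size, and the reported dose must lie within a stated margin of the target with high confidence. How small can that margin be, and at which doses should the later cohorts be treated?

The model is $Y=m(X)+\xi$, where $m$ is nondecreasing on $[a,b]$ and the experimenter chooses $X$. The errors are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$. The target is $d_0=m^{-1}(\theta_0)$.

Lan, Banerjee and Michailidis (2009) showed that a second stage accelerates the estimation of a change-point. For the present problem, Tang, Banerjee and Michailidis (2011) reached the rate $n^{1/2}$ by fitting a line at the second stage, which requires additional smoothness of $m$. To avoid relying on that approximation, Tang, Banerjee, Michailidis and Mankad (2013; henceforth TBMM) used isotonic regression at both stages. They obtained every polynomial rate below $n^{4/9}$, and Mallik, Banerjee and Michailidis (2014) treated their estimator within a general theory of multistage M-estimation.

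Fully sequential methods are faster, but use an unbounded number of stages. Stochastic approximation is efficient at a differentiable crossing (Lai and Robbins, 1979). Yu, Banerjee and Ritov (2025) attain the rate $n^{1/(2\rho)}$, up to logarithms, at a crossing of unknown order $\rho$.

This paper replaces the pointwise limit theorem of TBMM by a uniform guarantee whose rate and constant are optimal among all $k$-stage plans. The exponent is the one suggested by the recursion in TBMM's supplement. The main contribution is the constant, which to our knowledge was not known for any $k\ge2$, and a design that attains it. For two stages, the design samples each location in proportion to the evidence still needed to rule it out.

Two ideas come from elsewhere. Seeking exact nonparametric constants at small error probabilities goes back to Korostelev (1996). Keeping an error allowance for every candidate, and playing against an adversary whose answers change over time, is familiar from searching with lies (Rivest et al., 1980) and from fixed-budget bandit problems (Komiyama, Tsuchiya and Honda, 2022).

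Section 2 presents the plans and the results, Section 3 compares them with the isotonic plan, and Section 4 concludes. All proofs are in the Appendix.

## 2. Multistage Adaptive Procedures

### 2.1 An Overview of the Two-Stage Isotonic Procedure

TBMM's Assumption A requires $m$ to be continuously differentiable near $d_0$, with $m'(d_0)>0$. Their plan spends $n_1\approx\pi n$ observations on an isotonic estimate $d_1$. It draws the remaining points from a density $\psi$ on $[-1,1]$, rescaled to $[d_1\pm C_1n_1^{-\gamma}]$, where $\gamma<1/3$. Their Proposition 1 states that the second isotonic estimate $d_2$ satisfies
$$n^{(1+\gamma)/3}(d_2-d_0)\xrightarrow{d}\left\{\frac{4\sigma^2C_1}{m'(d_0)^2(1-\pi)\pi^\gamma\psi(0)}\right\}^{1/3}\mathcal Z,\tag{2.1}$$
where $\mathcal Z$ has Chernoff's distribution. Their Proposition 2 gives a pivotal limit for the likelihood ratio statistic. In practice they take $\pi=1/4$ and the boundary value $\gamma=1/3$, which these results do not cover.

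### 2.2 Plans Based on the Remaining Evidence

Put $w=b-a$ and fix $\rho,\beta,r>0$. Let $\mathcal M(\rho,\beta,r)$ consist of the nondecreasing $m$ for which some $d_0\in(a,b)$ satisfies $m(d_0)=\theta_0$ and
$$|m(t)-\theta_0|\ge\beta\min(|t-d_0|,r)^\rho,\qquad t\in[a,b].\tag{2.2}$$
A function satisfying Assumption A lies in $\mathcal M(1,\beta,r)$ for every $\beta<m'(d_0)$ and some $r$. The classes also allow kinks, jumps, cusps ($\rho<1$) and flat crossings ($\rho>1$).

A *$k$-stage plan* chooses at each stage a finite list of design points, using earlier data and external randomization. Repetitions and data-dependent stage sizes are allowed, but the total never exceeds $n$. Let $\delta_k(n,\alpha)$ be the infimum of those $\delta$ for which some $k$-stage plan and estimator $\hat d$ satisfy
$$\sup_{m\in\mathcal M(\rho,\beta,r)}P_m(|\hat d-d_0|>\delta)\le\alpha .$$

Write
$$\tau=2\rho+1,\qquad p_j=\frac{\tau^j-1}{\tau-1},\qquad \pi_j=\frac{\tau^{j-1}}{p_k}.$$
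Thus $p_0=0$, $p_{j+1}=\tau p_j+1$ and $\pi_1+\dots+\pi_k=1$. For measurable $y:\mathbb R\to\mathbb R$, let
$$Q_y(x)=\int\varphi(t-x,y(t))\,dt,\qquad \varphi(u,v)=(|u|^\rho-v\operatorname{sgn}u)_+^2 .$$
This is the squared $L^2$ distance from $y$ to the functions that cross zero at $x$ at least as steeply as $\operatorname{sgn}(t-x)|t-x|^\rho$.

In units where $\theta_0=0$ and $\beta=\sigma=1$, and with $L=\log(1/\alpha)$, the plan has the following outline. Appendix A.2 gives its exact form.

1. Assign $\pi_jn$ observations to stage $j$, and set $R_0\equiv1$.
2. At stage $j$, use a design with intensity $\lambda$ proportional to $R_{j-1}^{\,p_{k-j+1}}$.
3. Form local averages $\hat y$ of the new responses, and set $R_j=(R_{j-1}-\lambda Q_{\hat y}/(2L))_+$.
4. Report the midpoint of the smallest interval containing $\{R_k>0\}$.

Here $\lambda Q_{\hat y}(x)/2$ acts as a log-likelihood ratio against $d_0=x$, and $LR_j(x)$ is the evidence still needed to reject $x$.

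### 2.3 Asymptotic Properties

Define
$$\kappa_0=\Big\{\tfrac14\int_0^1(t^\rho+(1-t)^\rho)^2dt\Big\}^{-1/\tau},\qquad \kappa_p=\sup_y\int(1-Q_y(x))_+^p\,dx\quad(p\ge1),$$
and
$$c_k=\frac12\prod_{j=1}^k\left(\frac{2\kappa_{p_{k-j}}^\tau}{\pi_j}\right)^{\tau^{j-k-1}},\qquad 
\delta_k^*=c_k\,w^{\tau^{-k}}\left\{\frac{\sigma^2\log(1/\alpha)}{\beta^2n}\right\}^{(1-\tau^{-k})/(2\rho)}.$$

**Theorem 1.** *Fix $k\ge1$, $\rho>0$ and $\varepsilon>0$. There is $\alpha_0=\alpha_0(k,\rho,\varepsilon)>0$ such that the following hold whenever $\alpha\le\alpha_0$ and $n/\log(1/\alpha)$ is sufficiently large.*

*(a) For any error law with mean $0$ and variance $\sigma^2$, $\ \delta_k(n,\alpha)\le(1+\varepsilon)\delta_k^*$.*

*(b) For normal errors, $\ \delta_k(n,\alpha)\ge(1-\varepsilon)\delta_k^*$.*

*The required size of $n/\log(1/\alpha)$ depends only on $k,\varepsilon,\rho,\beta,r,w$ and the error law.*

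Under normal errors, therefore, $\delta_k(n,\alpha)\sim\delta_k^*$ whenever $\alpha\to0$ and $\log(1/\alpha)=o(n)$, however slowly $\alpha$ decreases. The next result evaluates the constants in the setting of TBMM.

**Proposition 2.** *Let $\rho=1$ and $B_p=\int_0^1(1-x^3)^pdx$. Then $\kappa_0^3=4$, $\kappa_1^3=405/256$, and $\frac{32}9B_p^3\le\kappa_p^3\le4B_p^3$ for all $p\ge1$. Consequently*
$$c_1=1,\qquad c_2=30^{1/9},\qquad 1.66<c_3<1.68,$$
*and these bounds determine every $c_k$ within the factor $(9/8)^{1/18}<1.007$.*

**Remark 2.1.** For $\rho=1$, the stage sizes are in the ratios $1:3:9:\cdots$. Thus the first-stage fraction $1/4$, which TBMM derived for their own plan, is also the right one for the optimal two-stage plan.

**Remark 2.2.** The functions used to prove (b) have jumps. For $\rho=1$, the bound persists if the class is restricted by Assumption A. To see this, interpolate such a function linearly between nodes that increase to a dense set containing $a$, $b$ and its discontinuities. Add nodes $d_0\pm\eta$ with values $\theta_0\pm\beta\eta$, with $\eta$ small. The interpolants satisfy (2.2) and Assumption A, and they converge pointwise. By Scheffé's lemma, the error probabilities of any fixed plan converge as well.

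### 2.4 Implementation at a Fixed Confidence Level

The plan behind Theorem 1 has several tuning constants. For $k=2$ and $\rho=1$, a simpler one is nearly as good.

For a nonempty set $B$ of observations from one stage, put
$$v(B,x)=\frac1{|B|}\Big(\sum_{i\in B}|X_i-x|\Big)^2.$$
Let $T_j^+(x)$ be the largest $v(B,x)$ over stage-$j$ sets $B=\{i:x<X_i\le x'\}$ with $\sum_B(Y_i-\theta_0)\le0$. Define $T_j^-(x)$ likewise, using sets $\{i:x'<X_i\le x\}$ with $\sum_B(Y_i-\theta_0)\ge0$. An empty maximum is $0$. Then $T_j=T_j^++T_j^-$ measures how far from $x$ the cumulative response still has the wrong sign.

Given $A>0$, proceed as follows.

1. Observe at $a+iw/n_1$, $1\le i\le n_1=\lfloor n/4\rfloor$.
2. Place $n_2=n-n_1$ points at the $i/n_2$ quantiles of the density on $[a,b]$ proportional to
$$f(x)=\int_0^{A+1/\log n}\big(1-n^{2/5}\operatorname{dist}(x,\{T_1<s\})\big)_+\,ds,$$
which is a slightly smoothed version of $(A-T_1)_+$. If $f\equiv0$, take no further observations.
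3. Report the smallest interval containing $\mathcal C=\{x\in[a,b]:T_1(x)+T_2(x)<A\}$.

**Proposition 3.** *For fixed $A$, uniformly over all possible data,*
$$\tfrac12\operatorname{diam}\mathcal C\le(1+o(1))(2w)^{1/9}(A/n)^{4/9}.$$
*For any error law with mean $0$ and variance $\sigma^2$,*
$$\limsup_{n\to\infty}\ \sup_{m\in\mathcal M(1,\beta,r)}P_m(d_0\notin\mathcal C)\le P(\chi_4^2\ge\beta^2A/\sigma^2).$$

Hence $A=\sigma^2\chi^2_{4,1-\alpha}/\beta^2$ gives asymptotic level $1-\alpha$ uniformly over the class.

**Remark 2.3.** For a fixed $m$ satisfying Assumption A, one may replace $\sigma$ and $\beta$ by consistent first-stage estimates of $\sigma$ and $m'(d_0)$. Indeed, $T_1$ does not involve $A$. The second-stage bounds in the proof hold conditionally on the first stage, uniformly for $A$ in compact subsets of $(0,\infty)$. Letting $\beta\uparrow m'(d_0)$ gives asymptotic coverage at least $1-\alpha$.

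## 3. Performance Comparison of the Procedures

We measure half-widths in units of $w^{1/9}\{\sigma^2/(\beta^2n)\}^{4/9}$, with $\beta=m'(d_0)$ for the isotonic plan. In these units, the intervals justified by (2.1) have half-width tending to infinity.

For a finer comparison, take TBMM's practical Wald interval, with $\gamma=1/3$, $\pi=1/4$ and uniform designs. If it uses Chernoff quantiles $z_1$ and $z_2$ at the two stages, its nominal half-width is
$$\big\{\tfrac{2048}{27}(4z_1^3)(4z_2^3)^3\big\}^{1/9}.$$
For $\alpha=0.05$ we use a 99% first-stage interval, so $z_1=1.287$ and $z_2=0.998$ (Groeneboom and Wellner, 2001). For $\alpha\to0$ we use level $1-\alpha$ at both stages, together with $\log P(|\mathcal Z|>z)\sim-2z^3/3$ (Groeneboom, 1989).

| Plan | $\alpha=0.05$ | $\alpha\to0$, divided by $\log^{4/9}(1/\alpha)$ |
|---|---|---|
| TBMM practical Wald interval | 3.25 | $98304^{1/9}\approx3.587$ |
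| Proposition 3 | 2.94 | $32^{1/9}\approx1.470$ |
| Optimum (Theorem 1) | not determined | $30^{1/9}\approx1.459$ |

The interval of Proposition 3 is already the shorter one at the 95% level, although its coverage is uniform over a class with no smoothness. At high confidence, the Wald interval needs $(98304/30)^{1/4}\approx7.6$ times the optimal budget to reach the same length.

## 4. Discussion and Concluding Remarks

The optimal plan carries forward the whole profile of evidence from each stage, where the isotonic plan carries forward only an interval. With one, two or three stages left and $\rho=1$, it samples in proportion to the first, fourth or thirteenth power of the evidence still needed.

The constant is exact only as $\alpha\to0$, and the minimax constant at a fixed level remains open. The plan of Theorem 1 uses $\rho$, $\beta$ and $\sigma$. Finally, optimality refers to the class (2.2). Smoother classes permit faster two-stage rates, as Tang, Banerjee and Michailidis (2011) show.

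## Appendix: Proofs

By shifting and rescaling the two axes, assume $\theta_0=0$ and $\beta=\sigma=1$.

In A.2 and A.3, $\varepsilon$ is small and $L\ge1$ is a parameter that will be set close to $\log(1/\alpha)$. Positive constants $c,C$ depend only on $k,\rho,\varepsilon$, and those implied by $O(\varepsilon)$ depend only on $k,\rho$. The symbol $o(1)$ refers to $L/n\to0$ and is uniform in $m$ and the data. Put
$$s_0=w,\qquad s_j=(Ls_{j-1}/n)^{1/\tau}.$$
Then $s_j/s_{j-1}=\{L/(nw^{2\rho})\}^{\tau^{-j}}=o(1)$.

Both bounds follow the recursion
$$S_0=w,\qquad S_j=\kappa_{p_{k-j}}(2LS_{j-1}/n_j)^{1/\tau}.\tag{A.1}$$
Its solution is $S_k=w^{\tau^{-k}}\prod_j(2\kappa_{p_{k-j}}^\tau L/n_j)^{\tau^{j-k-1}}$. By the weighted arithmetic–geometric mean inequality, the minimum over $\sum n_j\le n$ occurs at $n_j=\pi_jn$ and equals $2c_ks_k$. When $L=\log(1/\alpha)$, this is $2\delta_k^*$.

At stage $j$ we abbreviate $p=p_{k-j}$ and $q=\tau p+1$.

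### A.1 The Variational Problem

For $J=[l,u]$, write $Q_y^J(x)=\int_J\varphi(t-x,y(t))dt$. Any $y$ on $J$ can be extended by $(t-l)^\rho$ to the right of $J$ and by $-(u-t)^\rho$ to its left. For this extension, $Q_y=Q_y^J$ on $J$.

**Lemma 4.** *(i) For every $y$, all $R,\lambda>0$ and $p\ge1$,*
$$\operatorname{diam}\{\lambda Q_y<R\}\le\kappa_0(R/\lambda)^{1/\tau},\qquad \int(R-\lambda Q_y)_+^p\le\kappa_pR^p(R/\lambda)^{1/\tau}.$$
*Moreover $0<\kappa_p\le\kappa_0$.*

*(ii) Let $K=[-\kappa_0,\kappa_0]$. For $p\ge1$ and $\varepsilon>0$, there is a nondecreasing $y$ on $K$ with $-(\kappa_0-t)^\rho\le y(t)\le(t+\kappa_0)^\rho$ and $\int_K(1-Q_y^K)_+^p>(1-\varepsilon)\kappa_p$.*

*Proof.* (i) For $x<t<x'$ and any $v$,
$$\varphi(t-x,v)+\varphi(t-x',v)\ge\tfrac12\{(t-x)^\rho+(x'-t)^\rho\}^2.$$
Integrating gives $Q_y(x)+Q_y(x')\ge2\{(x'-x)/\kappa_0\}^\tau$. This proves the diameter bound and $\kappa_p\le\kappa_0$. Extending $y=0$ from a short interval shows $\kappa_p>0$.

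The integral bound follows by scaling, because $y_\ell(t)=\ell^\rho y(t/\ell)$ satisfies $Q_{y_\ell}(\ell x)=\ell^\tau Q_y(x)$.

(ii) Choose $y_0$ with $\int(1-Q_{y_0})_+^p>(1-\varepsilon)\kappa_p$. By (i), we may translate it so that $\{Q_{y_0}<1\}\subset K$. Let $\omega=(1-Q_{y_0})^{p-1}$ on that set and $\omega=0$ elsewhere. By convexity of $z\mapsto(1-z)_+^p$, it suffices to find $y$ of the stated form with $\int\omega Q_y^K\le\int\omega Q_{y_0}$.

For $t\in K$, the function $F(t,v)=\int\omega(x)\varphi(t-x,v)dx$ is convex and continuously differentiable in $v$. Since $\partial_v\varphi(u,v)$ is nonincreasing in $u$, the derivative $\partial_vF$ is nonincreasing in $t$. It is nonpositive at $v=-(\kappa_0-t)^\rho$ and nonnegative at $v=(t+\kappa_0)^\rho$. Hence
$$y(t)=\min\{v\ge-(\kappa_0-t)^\rho:\partial_vF(t,v)\ge0\}$$
is nondecreasing, obeys the stated bounds and minimizes $F(t,\cdot)$. Integrating over $t\in K$ gives the required inequality. ∎

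*Proof of Proposition 2.* The value of $\kappa_0$ is immediate. For $\kappa_1$, first consider $F(t,v)=\int_0^1\varphi(t-x,v)dx$. For $1/2\le t\le1$ and $0\le v\le t$,
$$F(t,v)=\tfrac13\{(t-v)^3+(1-t+v)^3-v^3\},\qquad\partial_vF=1-2t+2v-v^2.$$
By convexity, the minimizer $v\in[0,1]$ is given by $t=(1+2v-v^2)/2$, and the minimum is $(1-4v^3+3v^4)/12$. By symmetry about $t=1/2$,
$$\int_0^1\min_vF(t,v)\,dt=\frac16\int_0^1(1-4v^3+3v^4)(1-v)\,dv=\frac1{15}.$$

Now take any $y$, and let $E=\{Q_y<1\}$ have measure $s$. The map $t\mapsto|E\cap(-\infty,t]|$ is nondecreasing, does not increase distances, and carries Lebesgue measure on $E$ to that on $[0,s]$. For a fixed sign of $u$, $\varphi(u,v)$ is nondecreasing in $|u|$. Therefore
$$\int_EQ_y\ge\int_E\inf_v\int_E\varphi(t-x,v)\,dx\,dt\ge\int_0^s\min_v\int_0^s\varphi(t-x,v)\,dx\,dt=\frac{s^4}{15}.$$
Thus $\int(1-Q_y)_+\le s-s^4/15$. Conversely, the pointwise minimizer on $[0,s]$, extended as above, achieves at least this value. Maximizing over $s$ gives $\kappa_1=\frac34(15/4)^{1/3}$.

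For general $p$, Lemma 4 gives $|\{Q_y<z\}|\le(4z)^{1/3}$. Integrating against $p(1-z)^{p-1}dz$ on $[0,1]$ yields $\kappa_p\le4^{1/3}B_p$. The function $y(t)=3t/2$ has $Q_y(x)=9|x|^3/4$, so $\kappa_p\ge(32/9)^{1/3}B_p$.

Substitution gives $c_1=1$ and $c_2^9=8\kappa_1^3(4/3)^3=30$, and $B_4=243/455$ gives the bounds on $c_3$. In $c_k$, the factors $\kappa_p^3$ with $p\ge4$ have total exponent at most $\sum_{i\ge3}3^{-i}=1/18$. ∎

### A.2 Proof of Theorem 1(a)

Heavy tails are handled by clipping the responses, in the spirit of Catoni (2012).

**Lemma 5.** *Fix $0<\eta\le1/4$, and let $\tilde Y$ be $m(t)+\xi$ clipped to $[-\eta/h,\eta/h]$. For all sufficiently small $h$, all $0\le u\le2h$ and all $0\le\mu\le\min(m(t),1)$,*
$$Ee^{u(\mu-\tilde Y)}\le\exp(u^2/2+17\eta h^2).$$
*The same holds with $(m,\tilde Y)$ replaced by $(-m,-\tilde Y)$.*

*Proof.* Let $B=\eta/h\ge2$, and let $V$ be $\xi$ clipped to $[-B-\mu,B-\mu]$. Then $\tilde Y-\mu\ge V$ and $|V|\le\min(|\xi|,2B)$. Since $E\xi^2<\infty$,
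$$|EV|\le E|\xi|1\{|\xi|>B/2\}=o(h).$$
Now take expectations in $e^{-uV}\le1-uV+\frac12u^2V^2e^{4\eta}$ and use $e^{4\eta}\le1+8\eta$. ∎

**The plan.** Let $n_j=(1-\varepsilon)\pi_jn$, $S_0=D_0=w$, and
$$S_j=(1+\varepsilon)\kappa_p(2LS_{j-1}/n_j)^{1/\tau},\qquad D_j=(C_*LD_{j-1}/n)^{1/\tau},$$
where $C_*$ is chosen below. Both $S_j$ and $D_j$ are constant multiples of $s_j$. An integer $M$ and the number $\eta$ will also be chosen later. The constants $c,C$ in this subsection do not depend on $M$ or $\eta$.

Before stage $j$ we hold an interval $J_{j-1}$ of length $D_{j-1}$ and a continuous function $R_{j-1}:J_{j-1}\to[c,1]$ with
$$\int_{J_{j-1}}R_{j-1}^q\le S_{j-1}.\tag{A.2}$$
Initially $J_0=[a,b]$ and $R_0=1$. Put $h=D_j^\rho$ and $h_0=(D_j/4)^\rho$, and clip all stage-$j$ responses at $\pm\eta/h$. The stage consists of two samples, taken simultaneously.

* The *pilot sample* has $\lceil8L/h_0^2\rceil$ observations at each point of a lattice of spacing $D_j/4$ in $J_{j-1}$. Its size is at most $LD_{j-1}/D_j^\tau=n/C_*$ times a constant depending only on $\rho$. Choose $C_*$ so that this is at most $\varepsilon n/k$.
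* The *main sample* has one observation at each point where the cumulative integral of $n_jR_{j-1}^q/S_{j-1}$ reaches a positive integer. By (A.2), its size is at most $n_j$.

The total over all stages is therefore at most $n$.

Let $x^*$ be the leftmost pilot point with a nonnegative average, or the right end of $J_{j-1}$ if there is none. Choose $J_j\subset J_{j-1}$ of length $D_j$ containing $[x^*\pm D_j/2]\cap J_{j-1}$. Set
$$\underline R_j=\min_{J_j}R_{j-1},\qquad\lambda=n_j\underline R_j^{\,q}/S_{j-1}.$$
Then $cL\le\lambda D_jh^2\le CL$.

Cut $J_j$ into $M$ equal bins. Each holds at least $\lambda D_j/M-1$ main points, and this number tends to infinity. On each bin, let $\hat y$ be the average of the clipped main responses, clipped again to $[-h,h]$. Put
$$I_j(x)=\lambda Q^{J_j}_{\hat y}(x)/(2L),\qquad x\in J_j.$$

For $j<k$, define on $J_j$
$$R_j=\max\big\{\underline R_j-I_j,\ \min(1,\varepsilon S_j/(2D_j))\big\}.$$
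Lemma 4(i) and $q=\tau p+1$ give
$$\int_{J_j} R_j^p\le\kappa_p\underline R_j^{\,p}(2L\underline R_j/\lambda)^{1/\tau}+\frac{\varepsilon S_j}2=\frac{S_j}{1+\varepsilon}+\frac{\varepsilon S_j}2\le S_j.$$
So (A.2) holds at the next stage, whatever the data. Since $|\hat y|\le h$, we also have
$$|R_j(x)-R_j(x')|\le C(|x-x'|/D_j)^{\min(\rho,1)}.\tag{A.3}$$

At stage $k$ we have $q=1$, and Lemma 4(i) shows that $\{x\in J_k:I_k(x)<\underline R_k\}$ has diameter at most $S_k$. Let $\hat d$ be the midpoint of its convex hull, or any point if it is empty. It remains to bound the probability that this set misses $d_0$.

**The pilot samples.** Condition on the earlier stages and suppose $d_0\in J_{j-1}$. If every pilot point at distance at least $D_j/4$ from $d_0$ has an average of strictly correct sign, then $|x^*-d_0|\le D_j/2$, and so $d_0\in J_j$.

For a point at distance $s\ge D_j/4$, apply Lemma 5 with $u=h_0$ and $\mu=\min(s,r,1)^\rho\ge h_0$. Take $\eta$ so small that $17\eta h^2\le h_0^2/4$. By Chernoff's bound, the sign fails with probability at most $\exp(-2L\mu/h_0)$. Summing over the lattice gives, for small $L/n$,
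$$P(d_0\notin J_j\mid\text{past})\le2\sum_{i\ge1}e^{-2Li^\rho}+\Big(\frac{4w}{D_j}+1\Big)e^{-2L\min(r,1)^\rho/h_0}\le Ce^{-2L}.\tag{A.4}$$

**The main samples.** Condition also on the pilot sample, and suppose $d_0\in J_j$. For a bin to the right of $d_0$ with left end $t_0$, put
$$U=((t_0-d_0)^\rho-\hat y)_+\in[0,2h].$$
Define $U$ symmetrically for bins to the left of $d_0$. On all these bins,
$$\varphi(t-d_0,\hat y)\le U^2+Ch^2M^{-\min(\rho,1)}.$$
On the bin containing $d_0$, $\varphi\le4h^2$. Writing $Z=\lambda D_jU^2/(2M)$, we obtain
$$LI_j(d_0)\le\sum_{\text{bins}}Z+CLM^{-\min(\rho,1)}.$$

The variables $Z$ are independent and bounded by $CL$. For a bin with $N$ main points, Lemma 5 gives
$$P(U\ge u)\le\exp\{-N(u^2/2-17\eta h^2)\},\qquad 0<u\le2h.$$
Since $N\ge\lambda D_j/M-1$, it follows that $P(Z\ge z)\le2e^{-z+C\eta L/M}$. (This is trivial when $u^2/2\le17\eta h^2$.) Hence $Ee^Z\le CLe^{C\eta L/M}$, and
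$$Ee^{LI_j(d_0)}\le(CL)^M\exp\{CL(\eta+M^{-\min(\rho,1)})\}\le e^{\varepsilon L}.\tag{A.5}$$
The last inequality holds on choosing $M$ large and $\eta$ small, and then $L\ge L_0(k,\rho,\varepsilon)$.

**Conclusion.** Suppose $d_0\in J_k$. By (A.3), $\underline R_j\ge R_{j-1}(d_0)-o(1)$ for every $j$. Also $R_j(d_0)\ge\underline R_j-I_j(d_0)$ for $j<k$. Thus $I_k(d_0)\ge\underline R_k$ implies $\sum_jI_j(d_0)\ge1-\varepsilon$.

By (A.4), (A.5), successive conditioning and Markov's inequality,
$$P(|\hat d-d_0|>S_k/2)\le Ce^{-2L}+e^{-L(1-(k+1)\varepsilon)}.$$
Take $L=\log(1/\alpha)/(1-(k+2)\varepsilon)$. The right side is at most $\alpha$ for $\alpha\le\alpha_0(k,\rho,\varepsilon)$, and $S_k/2=(1+O(\varepsilon))\delta_k^*$. Renaming $\varepsilon$ completes the proof. ∎

### A.3 Proof of Theorem 1(b)

Fix a plan. We run it on artificial data whose mean function changes from stage to stage, and then compare these data with two members of $\mathcal M(\rho,\beta,r)$.

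**The functions.** For $j<k$, let $y_j$ be given by Lemma 4(ii) with $p=p_{k-j}$. Consider intervals $J_j=[l_j,u_j]$, each in the interior of the preceding one, with $J_0=[a,b]$. Starting from $f_0=0$, define
$$f_j(t)=\begin{cases}\max\{f_{j-1}(t),(t-l_j)^\rho\},&t>u_j,\\ \min\{f_{j-1}(t),-(u_j-t)^\rho\},&t<l_j.\end{cases}$$
For $j<k$, write $J_j=x_j+\ell_jK$ and put $f_j(t)=\ell_j^\rho y_j((t-x_j)/\ell_j)$ on $J_j$. On $J_k$, whose centre we call $x_k$, put
$$m^-(t)=(t-l_k)^\rho,\qquad m^+(t)=-(u_k-t)^\rho,\qquad f_k=(m^++m^-)/2.$$
Off $J_k$, let $m^\pm=f_k$.

All these functions are nondecreasing. Both $m^-$ and $m^+$ satisfy (2.2), with thresholds $l_k$ and $u_k$ respectively. Moreover $m^\pm=f_j$ off $J_j$, and $|m^\pm|,|f_j|\le|J_j|^\rho$ on $J_j$.

For $1\le j<k$, divide $K$, and correspondingly $J_j$, into $M$ equal *cells*. Regard $J_0$ as a single cell. For a cell $E=[l,u]$ of $K$, let $\Phi_E$ vanish off $K$, and on $K$ let
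$$\Phi_E(t)=\begin{cases}\varphi(t-l,y_j(t)),&t>u,\\ \varphi(t-u,y_j(t)),&t<l,\\ 4|K|^{2\rho},&t\in E.\end{cases}$$
If $J_{j+1}\subset x_j+\ell_jE$, the construction gives
$$(m^\pm(t)-f_j(t))^2\le\ell_j^{2\rho}\Phi_E((t-x_j)/\ell_j)\quad\text{for all }t.\tag{A.6}$$
As $M\to\infty$, $\int\Phi_E-Q^K_{y_j}(x)\to0$ uniformly over cells $E$ and $x\in E$. Fix $M$ so large that, for every $j<k$,
$$\sum_E|E|\Big(1-\int\Phi_E-1/M\Big)_+^p>(1-\varepsilon)\kappa_p.\tag{A.7}$$

**The artificial law.** Draw $J_1,\dots,J_k$ in advance. The length of $J_j$ is uniform on $s_j\mathcal L_j$, for a finite set $\mathcal L_j\subset(0,\infty)$ specified below. Its position is uniform inside $J_{j-1}$. Then run the plan with stage-$j$ responses $f_j(X)+\xi$, where $\xi\sim N(0,1)$. Call the joint law $\mathsf Q$.

The stage-$j$ design depends on the intervals only through $J_1,\dots,J_{j-1}$. Given these intervals, the earlier data and the stage-$j$ design, $J_j$ therefore still has the distribution just described.

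We now define *success* at each stage, and show that its conditional probability is at least $c$ whenever all earlier stages have succeeded. Let $X_1,X_2,\dots$ be the stage-$j$ design points, and let $\bar n_j$ be the least positive multiple of $\varepsilon n$ not smaller than their number. Then $\sum_j\bar n_j\le(1+k\varepsilon)n$.

After $j-1$ successes we have a function $R_{j-1}\not\equiv0$ on $J_{j-1}$. It is constant on cells, with values that are multiples of $M^{-(j-1)}$ in $[0,1]$. Initially $R_0=1$. Put
$$S_{j-1}=\int R_{j-1}^q,\qquad g=R_{j-1}^q/S_{j-1}.$$
Then $g$ is a probability density bounded by $C/|J_{j-1}|$.

*Stages $j<k$.* Where $g(x)>0$, set
$$\lambda(x)=\bar n_jg(x),\qquad\ell(x)=\{2LR_{j-1}(x)/\lambda(x)\}^{1/\tau},\qquad J(x)=x+\ell(x)K.$$
By induction, $|J(x)|/s_j$ belongs to a finite set depending only on $k,\rho,\varepsilon$. This set is $\mathcal L_j$.

Call $x$ *interior* if $g(x)>0$ and $J(x)$ lies in the interior of the cell containing $x$. Since $s_j/s_{j-1}=o(1)$, the interior points have $g$-probability $1-o(1)$. For interior $x$, put
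$$W_E(x)=\frac1{\lambda(x)\ell(x)}\sum_i\Phi_E\Big(\frac{X_i-x}{\ell(x)}\Big),$$
and put $W_E(x)=0$ otherwise. A given $X_i$ contributes only for $x$ in its own cell, where $\ell$ is constant. Hence $\int W_E\,g\le\int\Phi_E$, whatever the design.

By Jensen's inequality and (A.7), the function
$$G(x)=\sum_E|E|(1-W_E(x)-1/M)_+^p$$
has $g$-mean above $(1-\varepsilon)\kappa_p$. Also $0\le G\le|K|$. So the interior points with $G(x)\ge(1-2\varepsilon)\kappa_p$ have $g$-probability at least $c$, and thus Lebesgue measure at least $c|J_{j-1}|$.

Declare success if $J_j=J(x)$ for such an $x$. This has conditional probability at least $c$. On success, define $R_j$ on the cell $x_j+\ell_jE$ to be
$$R_{j-1}(x_j)\,\lfloor M(1-W_E(x_j))_+\rfloor/M.$$
Since $q=\tau p+1$,
$$S_j=\int R_j^p\ge R_{j-1}(x_j)^p\ell_jG(x_j)\ge(1-2\varepsilon)\kappa_p(2LS_{j-1}/\bar n_j)^{1/\tau}.\tag{A.8}$$
If the next stage also succeeds, $J_{j+1}$ lies in a cell $x_j+\ell_jE$ on which $R_j>0$. Then (A.6) gives
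$$\tfrac12\sum_i(m^\pm-f_j)^2(X_i)\le LR_{j-1}(x_j)W_E(x_j)\le L\{R_{j-1}(x_j)-R_j(x_{j+1})\}.\tag{A.9}$$

*Stage $k$.* Here $q=1$. Let $J(x)=[l,u]$ have centre $x$ and length
$$S_k=(1-2\varepsilon)\kappa_0(2LS_{k-1}/\bar n_k)^{1/\tau}.\tag{A.10}$$
Let $\mathcal L_k$ be the finite set of possible values of $S_k/s_k$, and define interior points as before. If $J_k=J(x)$, then
$$\tfrac12\sum_i(m^\pm-f_k)^2(X_i)=\tfrac18\sum_{X_i\in J(x)}\{(X_i-l)^\rho+(u-X_i)^\rho\}^2=:H(x).$$
By the definition of $\kappa_0$,
$$\int H(x)\,dx\le\tfrac12\bar n_k(S_k/\kappa_0)^\tau\le(1-2\varepsilon)LS_{k-1}.$$
Thus $H/(LR_{k-1})$ has $g$-mean at most $1-2\varepsilon$. By Markov's inequality, the interior points satisfying
$$H(x)\le LR_{k-1}(x)\tag{A.11}$$
have $g$-probability at least $2\varepsilon-o(1)$. Declare success if $J_k=J(x)$ for such an $x$. Again the conditional probability is at least $c$.

**Change of measure.** Let $\mathcal S$ be the event that all stages succeed, so that $\mathsf Q(\mathcal S)\ge c$. Comparing (A.8) and (A.10) with (A.1), we find a nonrandom $\delta=(1-O(\varepsilon))c_ks_k$ such that $|J_k|>2\delta$ on $\mathcal S$.

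Let $\mathcal E^\pm$ be the event that $\hat d$ is farther than $\delta$ from the threshold of $m^\pm$. Then $\mathcal S\subset\mathcal E^+\cup\mathcal E^-$. Fix a sign for which $\mathsf Q(\mathcal S\cap\mathcal E^\pm)\ge c/2$. Let $\mathsf P$ be the law under which the intervals are drawn as before, but all responses have mean function $m^\pm$.

For an observation $i$ in stage $j$, put $\Delta_i=f_j(X_i)-m^\pm(X_i)$ and $\xi_i=Y_i-f_j(X_i)$. Summing over all stages,
$$\log\frac{d\mathsf Q}{d\mathsf P}=Z+V,\qquad Z=\sum_i\Delta_i\xi_i,\qquad V=\tfrac12\sum_i\Delta_i^2.$$
On $\mathcal S$, the bounds (A.9) and (A.11) telescope to $V\le L$.

Given all the intervals, the $\Delta_i$ are predictable and the $\xi_i$ are standard normal innovations under $\mathsf Q$. Hence $E_{\mathsf Q}\exp(\varepsilon Z/2-\varepsilon^2V/4)=1$, which gives
$$\mathsf Q(Z>\varepsilon L,\ V\le L)\le e^{-\varepsilon^2L/4}.$$
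It follows that
$$\sup_mP_m(|\hat d-d_0|>\delta)\ge\mathsf P(\mathcal E^\pm)\ge e^{-(1+\varepsilon)L}\big(c/2-e^{-\varepsilon^2L/4}\big).$$
Take $L=\log(1/\alpha)/(1+2\varepsilon)$. The right side exceeds $\alpha$ for $\alpha\le\alpha_0(k,\rho,\varepsilon)$, and $\delta=(1-O(\varepsilon))\delta_k^*$. Renaming $\varepsilon$ completes the proof. ∎

### A.4 Proof of Proposition 3

We use two facts. First, $v(B,x)$ is $|B|$ times the squared mean distance from $x$, so it increases when more distant points are added to $B$. Second, let $B$ be the set of stage-$j$ points in $(x,x']$, assumed nonempty. Then either $T_j(x)\ge v(B,x)$ or $T_j(x')\ge v(B,x')$, according to the sign of $\sum_BY_i$.

**Length.** Put $\nu=n_1/w$. If $B$ is the set of first-stage points in an interval of length $u>2/\nu$, then at either endpoint
$$v(B,\cdot)\ge(\nu u-2)^3/(4\nu^2).\tag{A.12}$$
Hence $\operatorname{diam}\{T_1<s\}\le(4s/\nu)^{1/3}+2/\nu$. Integrating over $s$,
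$$\int f\le(1+o(1))\tfrac34A(16Aw/n)^{1/3}.$$
If $f\equiv0$, then $\mathcal C$ is empty. Otherwise, with $\delta=(2w)^{1/9}(A/n)^{4/9}$, the second-stage intensity satisfies
$$\lambda=n_2f\Big/\int f\ \ge\ (1-o(1))\,f/(2\delta^3).$$

Fix $\varepsilon>0$ and put $u=2(1+\varepsilon)\delta$. For $x\in\mathcal C$ we have $f(x)\ge A-T_1(x)+1/\log n$, while $f$ varies by $O(n^{-2/45})$ within distance $u$ of $x$. So $\lambda$ is constant there up to a factor $1+o(1)$, and $\lambda(x)u\to\infty$. The second-stage points in a subinterval of $[a,b]$ of length $u$ with endpoint $x$ therefore give
$$v(B,x)=(1+o(1))\lambda(x)u^3/4\ge f(x)\ge A-T_1(x).$$
If two points of $\mathcal C$ were at least $u$ apart, the two facts above would give $T_1+T_2\ge A$ at one of them. This is impossible, so $\operatorname{diam}\mathcal C\le u$ for large $n$.

**Coverage.** Consider either stage, conditionally on its design and on any earlier data. At stage two we may assume $T_1(d_0)<A$. Fix $s\in(0,A]$, and let $N$ be the least number such that the $N$ nearest design points to the right of $d_0$ give $v(B,d_0)\ge s$. If there is no such $N$, then $T_j^+(d_0)<s$.

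These $N$ points lie within $O(n^{-1/3})$ of $d_0$. At stage one this follows from (A.12), and at stage two from the diameter of the support of $f$. Consequently $N\to\infty$ uniformly, and by (2.2) the average of $m$ over these points is at least $\sqrt{s/N}$. By monotonicity, the same lower bound holds for the average over the nearest $N'\ge N$ points.

Writing $\bar\xi_{N'}$ for the corresponding average of the errors, we conclude that $T_j^+(d_0)\ge s$ implies
$$\sqrt N\sup_{N'\ge N}(-\bar\xi_{N'})\ge\sqrt s .$$
The left side converges in law to $\sup_{t\ge1}W(t)/t$, where $W$ is standard Brownian motion. This follows from Donsker's theorem for $N'\le MN$, and from the Hájek–Rényi bound
$$P\Big(\sqrt N\sup_{N'\ge MN}|\bar\xi_{N'}|>z\Big)\le\frac{2}{Mz^2}$$
for the rest, on letting $M\to\infty$. By time inversion and the reflection principle, the limit has the law of $|N(0,1)|$. Thus, uniformly in $m$ and the past,
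$$P(T_j^+(d_0)\ge s\mid\text{past})\le P(\chi_1^2\ge s)+o(1).$$
The same bound holds for $T_j^-(d_0)$, and the two sides use independent errors.

Finally, truncate the four statistics at $A$, round them down to a finite grid, and condition successively on the stages. In the limit, their sum is stochastically dominated by a sum of four independent $\chi_1^2$ variables. Letting the mesh of the grid tend to zero gives
$$\limsup_n\sup_mP_m\{T_1(d_0)+T_2(d_0)\ge A\}\le P(\chi_4^2\ge A).\qquad∎$$
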